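# Optimal detection with limited memory: error exponents for hidden pulse trains in the random duration model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much memory is needed to detect, in Gaussian noise, a two-state signal whose states last for random times. Bajović et al. computed the likelihood ratio by a linear recursion whose dimension $N$ is the sum of the two duration spreads. We determine how far this recursion can be compressed for pulse trains: the off level is zero, pulses last one sample, and the period $D$ has an arbitrary aperiodic distribution on $[N/\rho,N]$, with $\rho$ fixed. The detector has $B$ bits, may be nonlinear, randomized and time-varying, and reports its memory every $\tau$ samples, where $N\le\tau\le2^{B/2}$. Let the pulse signal-to-noise ratio be $R=r\log N$, and let $B=\lceil N^\gamma\rceil$ with $0<\gamma<1$. We show that the best Neyman-Pearson error exponent is, up to $o(N^{-1}\log N)$, the smaller of the unconstrained exponent and the root $\xi$ of
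$$\log\mathbb E\,e^{\xi D}=\big(\sqrt R-\sqrt{\log(N/B)}\big)_+^2 .$$
Thus a shortage of memory acts as a duration entropy of $\log(N/B)$ per pulse. If the period is uniform on $\{N-1,N\}$, then $N^{1-o(1)}$ bits are needed to match the likelihood ratio test even to first order.

**Keywords.** Random duration model, hypothesis testing, error exponent, finite memory, threshold effect, fractional moments.

## I. Introduction

We consider a signal that alternates between two levels, stays at each level for a random time, and is observed in white Gaussian noise. Bajović, He, Stanković, Vukobratović and Stanković [1] used this random duration model to study the detection of appliances from smart meter data. They showed that the likelihood ratio obeys a linear recursion of dimension $N=\Delta_1+\Delta_2$, where $\Delta_m$ is the longest duration of state $m$. They also gave a lower bound on the error exponent, in which the signal-to-noise ratio (SNR) competes with the entropy of the durations.

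When durations are long, $N$ is large, and a small sensor may be unable to run the recursion. However, a good detector need not compute the likelihood ratio. We therefore ask how much of the error exponent an arbitrary algorithm can retain with far fewer than $N$ bits.

The works on hidden signals closest to ours are [1], [2] and [3]. All three allow the detector unlimited memory. Testing with finite memory goes back to Cover [4] and to Hellman and Cover [5], and is surveyed in [6]. That literature mainly concerns independent observations. Shamir [7] proved memory lower bounds for finding one biased coordinate among many. References [8] and [9] give memory-sample trade-offs for other planted structures. These results determine sample sizes at constant error probability, up to constant or logarithmic factors. To our knowledge, no exact first-order trade-off between memory and the error exponent was known for a hidden Markov or semi-Markov signal.

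**Contributions.** We treat pulse trains, in which the off level is zero, each pulse lasts one sample, and the distribution of the period is aperiodic.

First, we prove a non-asymptotic upper bound on the exponent of every $B$-bit detector whose reports are at least one shortest period apart (Theorem 6).

Second, we show that this bound and the unconstrained exponent are the only obstacles to first order (Theorem 7). This holds for every distribution of the period on $[N/\rho,N]$, with SNR $r\log N$, memory $N^\gamma$, and a reporting interval between $N$ and $2^{B/2}$. The unconstrained exponent is a Lyapunov exponent with no known general formula, and the proof does not need one.

Third, we evaluate the trade-off when the period is uniform on any aperiodic set of integers in $[(1-o(1))N,N]$ whose entropy $H$ is, to first order, below the SNR. The memory can then be reduced from $N$ by the factor $e^{H}$ and no further, up to $N^{o(1)}$ (Corollary 8).

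The converse uses the idea of [7] that a small memory knows little about most samples of a block. The detector prunes a trellis, as in beam search [10]. Its analysis rests on a fractional moment inequality that is uniform over all duration distributions (Lemma 11). This inequality is a one-sided counterpart of the freezing found by Derrida and Spohn on trees [11].

**Paper outline.** Section II defines the problem and Section III collects tools. Section IV describes the detector. Section V states the main results, and Sections VI and VII prove them. Section VIII concludes. Auxiliary proofs are in the Appendix.

**Notation.** Logarithms are natural unless a base is shown. We write $u_+=u^+=\max\{u,0\}$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. For a random variable $A\ge0$ and $s>0$, we put $\|A\|_s=(\mathbb EA^s)^{1/s}$.

## II. Problem setup

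**Random duration model.** In the model of [1] we take $\mu_1=0$, $\mu_2=\mu>0$ and $\Delta_2=1$. The signal equals $\mu$ at the pulse times $x_1<x_2<\cdots$ and is zero elsewhere. With $x_0=0$, the periods $x_i-x_{i-1}$ are i.i.d. with probability mass function (pmf) $p$. A period consists of one phase of each state, so it is at most $N=\Delta_1+\Delta_2$.

Throughout, $p$ is aperiodic, meaning that its support has greatest common divisor one. We denote the least element of the support by $d_{\min}$, and define
$$\Lambda(\xi)=\log\sum_dp_de^{\xi d}.$$
Note that $\Lambda(0)=0$ and $d_{\min}\le\Lambda'\le N$.

**Hypothesis testing problem.** Divide the measurements by the noise standard deviation $\sigma$, and put
$$\beta=\mu/\sigma,\qquad R=\beta^2/2,\qquad w(y)=e^{\beta y-R}.$$
Under $\mathcal H_0$, the samples $Y_1,\dots,Y_t$ are i.i.d. standard normal. Under $\mathcal H_1$, the value $\beta$ is added at the pulse times. The likelihood ratio $L_t$ is the average of $\prod_{i:x_i\le t}w(Y_{x_i})$ over the pulse times.

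Fix a false alarm level $\alpha\in(0,1)$. The best exponent of the miss probability is
$$\zeta=-\lim_{t\to\infty}\frac1t\log L_t\qquad\mathbb P_0\text{-almost surely};\tag{1}$$
see [1, Section II and Lemma 7]. When $p$ has zeros, the limit also follows from Kingman's theorem [12], applied to the supermultiplicative sums over pulse sequences with fixed endpoints.

**Detectors with limited memory.**

**Definition 1.** A *$(B,\tau)$-detector* has a state $M_k$ with at most $2^B$ values, where $M_0$ is constant. The state $M_k$ is drawn from an arbitrary Markov kernel given $(M_{k-1},Y_k)$. The kernel may depend on $k$, $t$ and the model. The decision is an arbitrary function of the reports $M_\tau,M_{2\tau},\dots$ and of $M_t$.

The reports model a meter that periodically uploads its memory to a server with unlimited resources. An ordinary streaming algorithm decides from $M_t$ alone, so our converse covers it too.

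Let $P^\alpha_{\mathrm{miss},t}(B,\tau)$ be the infimum of the miss probability over $(B,\tau)$-detectors with false alarm probability at most $\alpha$. We study
$$\zeta(B,\tau)=\limsup_{t\to\infty}-\frac1t\log P^\alpha_{\mathrm{miss},t}(B,\tau).$$
Clearly $0\le\zeta(B,\tau)\le\zeta$. All results below also hold with $\liminf$.

**Asymptotic regime.** Fix $r>0$, $\gamma\in(0,1)$ and an integer $\rho\ge2$. We let $N\to\infty$ with
$$R=r\log N,\qquad B=\lceil N^\gamma\rceil,\qquad N\le\tau\le2^{B/2},\qquad d_{\min}\ge N/\rho.\tag{2}$$
The aperiodic pmf $p$ may otherwise depend on $N$ in any way. The limit in $t$ is always taken first.

## III. Preliminaries

**Gaussian estimates.** We use the standard bounds
$$\frac{\varphi(u)}{1+u}\le\bar\Phi(u)\le\frac{2\varphi(u)}{1+u},\qquad u\ge0.\tag{3}$$
We also use Gaussian concentration [13, Theorem 5.5]. If $f$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then
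$$\mathbb Ee^{sf}\le\exp\big(s\,\mathbb Ef+s^2\lambda^2/2\big).\tag{4}$$

**Lemma 2** (Slepian's lemma; see [2, Lemma 2]). *Let $V,V'$ be centered Gaussian vectors with $\mathbb EV_i^2=\mathbb EV_i'^2$ and $\mathbb EV_iV_j\ge\mathbb EV_i'V_j'$ for all $i,j$. Let $f$ be smooth, with $\partial_i\partial_jf\ge0$ for $i\ne j$, and with $f(v)e^{-s|v|^2}\to0$ at infinity for every $s>0$. Then $\mathbb Ef(V)\ge\mathbb Ef(V')$.*

**Independent copies of the noise.** One slightly raised sample can dominate several independent samples. This is a Gaussian form of the argument with independent copies used in [14].

**Lemma 3.**

1. *Let $G_1,\dots,G_K$ be i.i.d. standard normal, and let $c_K=2\sqrt{\log K}$. Then $Y=\Phi^{-1}(\Phi(\max_iG_i)^K)$ is standard normal, and $\max_iG_i\le Y^++c_K$. Moreover, $K^2\bar\Phi(c_K)\le1/2$.*
2. *Let $Y$ be a standard Gaussian vector, and let $f$ be convex and nondecreasing in each coordinate. Then $\mathbb Ef(Y^+-1)\le\mathbb Ef(Y)$, where $Y^+-1$ is formed coordinatewise.*

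**Sums and maxima.** We need the following version of the Hoffmann-Jørgensen inequality [15].

**Lemma 4.** *Let $g\ge0$ be a nondecreasing, subadditive function on nonnegative vectors, with $g(0)=0$. Let $S$ be a finite sum of independent nonnegative vectors $V_i$, with $\mathbb Eg(S)<\infty$. If $\mathbb P(g(S)>u_0)\le1/6$, then*
$$\mathbb Eg(S)\le6u_0+6\,\mathbb E\max_ig(V_i).$$

Lemmas 3 and 4 are proved in the Appendix.

## IV. A pruned recursion for the likelihood ratio

We work in regime (2). The detector has three parameters: an integer depth $n\ge3$, a number $\theta\in(0,1)$, and a target exponent $\xi$. We require
$$1-\gamma<\theta^2r<1,\qquad0\le\xi\le\zeta,\qquad E:=\Lambda(\xi)\le(1-\theta)^2R.\tag{5}$$
Define the tilted pmf $q_d=p_de^{\xi d-E}$, and put
$$F=n^2N,\qquad K=\rho n^2,\qquad T=e^{\theta^2R},\qquad U=N^{2/\theta}.$$

**The frame test.** Divide time into frames of length $F$. A frame contains at most $K$ pulses. Let $\langle z\rangle=0$ if $z\le T$. Otherwise, let $\langle z\rangle$ be the least power of two that is at least $z$.

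Number the samples of a frame by $x=1,\dots,F$. When $Y_x$ arrives, compute
$$\hat Z_1(x)=e^Ew(Y_x^++c_K),\qquad\hat Z_j(x)=\hat Z_1(x)\sum_dq_d\,\langle\hat Z_{j-1}(x-d)\rangle,\quad2\le j\le n,\tag{6}$$
where $\hat Z_j(x)=0$ for $x\le0$. Thus $\hat Z_j(x)$ measures the evidence for $j$ consecutive pulses ending at $x$.

Only the triples $(j,x,\langle\hat Z_j(x)\rangle)$ with $\hat Z_j(x)>T$ are stored. The frame raises an *alarm* if some $\hat Z_j(x)$ exceeds $U$, or if there are more than $B/\log^2N$ such triples. Computation then stops until the next frame. Each triple takes $O(\log N)$ bits, so the test uses $o(B)$ bits.

**Lemma 5.** *Assume (2) and (5), with $n$ and $\theta$ fixed. The following hold uniformly in $p$ and $\xi$.*

1. *Under $\mathcal H_0$, the probability of an alarm in a frame tends to zero as $N\to\infty$.*
2. *Under $\mathcal H_1$ and for large $N$, the conditional probability of no alarm in a frame, given all earlier samples and pulse times, is at most*
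$$\exp\big(-\xi F+C_1n\log N\big),\qquad C_1=3\rho r+2\rho/\theta+1.$$

The proof is given in Section VII.

**Proof intuition.** The true pulse sequence may be pruned many times in a frame, but tracking starts afresh at every sample. We show that losing the track after $j$ pulses costs about $e^{-jE}$ under the tilted law of the periods. Up to a boundary term, this is also the cost of being tracked without an alarm. Pruning therefore gives the signal no cheaper way to hide.

## V. Main result

We begin with a converse that holds at every SNR and for every duration spread.

**Theorem 6.** *Let $p$ be aperiodic and let $\tau\ge d_{\min}$. For every $a\ge0$,*
$$\Lambda\big(\zeta(B,\tau)\big)\le-\log\Phi(a-\beta)+\sqrt\kappa+\kappa,\qquad\kappa=\frac{28(1+\beta)^3Be^{a^2/2}}{d_{\min}}.\tag{7}$$

Here $\Phi(a-\beta)$ is the probability that a pulse is measured below the level $a$. When $\kappa$ is small, noise exceeds this level far more than $B$ times per period, and a pulse below it cannot be followed.

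Let $\xi_B\ge0$ be the solution of
$$\Lambda(\xi_B)=\big(\sqrt R-\sqrt{\log(N/B)}\big)_+^2.$$

**Theorem 7.** *In regime (2), uniformly over aperiodic $p$ and over $\tau$,*
$$\zeta(B,\tau)=\min\{\zeta,\xi_B\}+o\Big(\frac{\log N}N\Big).\tag{8}$$
*If $r<1-\gamma$, there is $\delta=\delta(r,\gamma)>0$ such that $\zeta(B,\tau)\le N^{-1-\delta}$ for all large $N$.*

**Memory as entropy.** For a pmf $\nu$ on the support of $p$, let $\bar d(\nu)$ be its mean and $D(\nu\|p)$ its relative entropy. Since $\Lambda(\xi)=\max_\nu\{\xi\bar d(\nu)-D(\nu\|p)\}$, we have
$$\xi_B=\min_\nu\frac{D(\nu\|p)+\big(\sqrt R-\sqrt{\log(N/B)}\big)_+^2}{\bar d(\nu)}.$$
When its terms are normalized per pulse, the lower bound of [1, Theorem 8 and Lemma 9] has this same form. It has the duration entropy $H(\nu)$ where we have $\log(N/B)$. Likewise, the comparison of SNR with entropy in [1] becomes a threshold at $R=\log(N/B)$.

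**Special case of uniform durations.**

**Corollary 8.** *In regime (2), let $p$ be aperiodic and uniform on a set $A\subset[(1-o(1))N,N]$. Suppose that $H=\log|A|=(\eta+o(1))\log N$, with $0\le\eta<r$. Then*
$$\frac{N\zeta}{\log N}\to(\sqrt r-\sqrt\eta)^2,\qquad\frac{N\zeta(B,\tau)}{\log N}\to\Big(\sqrt r-\sqrt{\max\{\eta,1-\gamma\}}\Big)_+^2.$$
*In particular, $\zeta(B,\tau)/\zeta\to1$ if and only if $\gamma\ge1-\eta$.*

The proof is in the Appendix.

For $A=\{N-1,N\}$ we have $\eta=0$, so every $\gamma<1$ loses a constant fraction of the exponent. If also $r<1-\gamma$, the loss is a power of $N$. Hence, in the worst case over duration distributions, the $N$-dimensional recursion of [1] cannot be replaced without first-order loss by any algorithm with $N^\gamma$ bits.

## VI. Proof of Theorem 6

The following lemma, proved in the Appendix, treats one block of samples.

**Lemma 9.** *Let $Y_1,\dots,Y_b$ be i.i.d. standard normal, and let $M$ be any jointly distributed variable with at most $2^B$ values. Let $a\ge0$ and $\kappa\ge14(1+\beta)^3Be^{a^2/2}/b$. Then*
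$$-\frac1b\sum_{x=1}^b\mathbb E\log\mathbb E[w(Y_x)\mid M]\le-\log\Phi(a-\beta)+\sqrt\kappa+\kappa.$$

Denote the right side of (7) by $\Gamma$, and in this section put $\xi=\Lambda^{-1}(\Gamma)$. We must show that $\zeta(B,\tau)\le\xi$.

**Revealing the state after each block.** A detector can idle until its next report, so we may assume that $\tau$ divides $t$. Cut each reporting interval into $\lceil\tau/d_{\min}\rceil$ blocks of nearly equal length. These lengths lie in $[d_{\min}/2,d_{\min}]$, so no block contains two pulses.

Let $\Pi$ be the sequence of states at the ends of the blocks. It determines the reports. If the block containing $x$ has initial state $M'$ and final state $M''$, put
$$\ell_x=\mathbb E_0[w(Y_x)\mid M',M''].$$
Given the pulse times, $\Pi$ is a Markov chain. A pulse at $x$ multiplies the transition probability of its block by $\ell_x$. Therefore $\mathbb P_1(\Pi)/\mathbb P_0(\Pi)$ is the average of $\prod_{i:x_i\le t}\ell_{x_i}$ over the pulse times.

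**Tilting the periods.** Let $Q$ be the law under which the periods are i.i.d. with pmf $p_de^{\xi d-\Gamma}$. Let $m$ be their mean, and let $u_x$ be the $Q$-probability of a pulse at $x$. By aperiodicity and the renewal theorem, $u_x\to1/m$.

Let $x_k$ be the first pulse after $t$. On $(x_1,\dots,x_k)$, the density of $Q$ with respect to the true law is
$$e^{\xi x_k-k\Gamma}\le e^{\xi(t+N)-(k-1)\Gamma}.$$
Jensen's inequality under $Q$ now gives
$$\log\frac{\mathbb P_1(\Pi)}{\mathbb P_0(\Pi)}\ge-\xi(t+N)+\sum_{x\le t}u_x(\Gamma+\log\ell_x).\tag{9}$$

**Behavior under noise.** Put $J_x=-\mathbb E_0[\log\ell_x\mid M']$. By Jensen's inequality, $0\le J_x\le R$. Under $\mathbb P_0$, the samples of a block are independent of its initial state. Lemma 9, applied conditionally in each block, gives $\sum_{x\le t}(\Gamma-J_x)\ge0$. Consequently,
$$\sum_{x\le t}u_x(\Gamma-J_x)\ge-(\Gamma+R)\sum_{x\le t}|u_x-1/m|=-o(t).$$

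Grouped by blocks, the remainder $\sum_{x\le t}u_x(\log\ell_x+J_x)$ is a sum of martingale differences. We have $\mathbb E_0\ell_x=1$ and
$$(\log\ell_x)_+^2\le\ell_x,\qquad-\log\ell_x\le R-\beta\,\mathbb E_0[Y_x\mid M',M''].$$
Hence the remainder has variance $O(t)$, uniformly over detectors.

By Chebyshev's inequality, the right side of (9) is at least $-\xi t-o(t)$ with $\mathbb P_0$-probability $1-o(1)$. The detector accepts $\mathcal H_0$ with $\mathbb P_0$-probability at least $1-\alpha$. Its miss probability is therefore at least $(1-\alpha-o(1))e^{-\xi t-o(t)}$. ∎

## VII. Proof of Theorem 7

We write $A\lesssim A'$ when $A\le e^{C\beta}A'$, with $C$ depending only on fixed parameters and never on the pmf or on $N$. In regime (2), $e^{C\beta}=N^{o(1)}$.

### A. A fractional moment inequality

Let $G_{i,x}$, for $i\ge1$ and $x\in\mathbb Z$, be i.i.d. standard normal. We call $(G_{i,x})_x$ the $i$-th *field*. For a finitely supported $b\ge0$ on $\mathbb Z$, define $\Sigma_0(b)=\sum_xb_x$ and
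$$\Sigma_j(b)=\sum_{z_1,\dots,z_j}b_{z_1}\prod_{i=2}^jq_{z_i-z_{i-1}}\prod_{i=1}^jw(G_{i,z_i}).$$
Write $\Sigma_j=\Sigma_j(q)$. This is the likelihood ratio for $j$ pulses when each pulse has its own noise field.

The next lemma is the only place where the condition $\xi\le\zeta$ is used. It is proved in the Appendix.

**Lemma 10.** *Suppose $d_{\min}\ge N/\rho$ and $0\le\xi\le\zeta$. Let $E=\Lambda(\xi)$ and $q_d=p_de^{\xi d-E}$. Then, for every $j\ge1$,*
$$\mathbb E\log\Sigma_j\le-jE+j\beta(c_{\rho j}+1).$$

We must pass from this logarithmic mean to the moment of order $\theta$. A direct use of (4) would lose a factor $e^{j\theta R}$, which is a power of $N$. The following lemma avoids the loss.

**Lemma 11.** *Let $\theta\in(0,1)$, $\beta\ge1$ and $E\le(1-\theta)^2R$, and let $q$ be any finitely supported pmf. Suppose that $\mathbb E\log\Sigma_j\le-jE+C_0\beta$ for all $j\le n$. Then*
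$$\|\Sigma_j\|_\theta\le e^{-jE+C\beta},\qquad j\le n,$$
*where $C$ depends only on $\theta$, $n$ and $C_0$.*

*Proof.* Put $\epsilon=1/\beta$. The function $\log\Sigma_j$ is $\beta\sqrt j$-Lipschitz in the fields. By (4) and the hypothesis,
$$\|\Sigma_j\|_\epsilon\lesssim e^{-jE},\qquad j\le n.\tag{10}$$

*Step 1: the largest term.* Let $W_x=w(G_{1,x})$. We claim that, for every $b\ne0$,
$$\big\|\max_xb_xW_x\big\|_\theta\lesssim\|\Sigma_1(b)\|_\epsilon+e^{-E}\Sigma_0(b).\tag{11}$$
Choose $v_0>0$ with $\sum_x\mathbb P(b_xW_x>v_0)=1/2$. Then $\mathbb P(\Sigma_1(b)>v_0)\ge1-e^{-1/2}>1/3$, and so $v_0\le3^\beta\|\Sigma_1(b)\|_\epsilon$. Set
$$v=\max\big\{v_0,\ e^{-(1-\theta)^2R}\Sigma_0(b)\big\}.$$
For $b_x>0$, define $a_x$ by $b_xw(a_x)=v$. A Gaussian integral gives
$$I_x:=\mathbb E\big[(b_xW_x/v)^\theta;\ b_xW_x>v\big]=e^{\theta^2R-\theta\beta a_x}\,\bar\Phi(a_x-\theta\beta).$$
If $a_x\ge\theta\beta$, then (3) yields
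$$I_x\le2(1+\beta)\bar\Phi(a_x)=2(1+\beta)\,\mathbb P(b_xW_x>v).$$
If $a_x<\theta\beta$, then
$$I_x\le e^{\theta^2R-\theta\beta a_x+(1-\theta)\beta(\theta\beta-a_x)}=e^{-(1-\theta)^2R}\,b_x/v.$$
Summing gives $\sum_xI_x\le2+\beta$. Thus $\mathbb E\max_x(b_xW_x)^\theta\le(3+\beta)v^\theta$, which proves (11).

*Step 2: induction on the number of fields.* We show that, uniformly in $b$,
$$\|\Sigma_j(b)\|_\theta\lesssim\sum_{i=0}^je^{-(j-i)E}\,\|\Sigma_i(b)\|_\epsilon.\tag{12}$$
For $b=q$, (12) and (10) give the assertion of the lemma for that $j$.

The case $j=0$ is trivial. Assume (12) for $j-1$, and define
$$g(b')=\mathbb E\big[\Sigma_{j-1}(q*b')^\theta\big],$$
where $*$ denotes convolution. The function $g$ is nondecreasing and subadditive, because $\Sigma_{j-1}$ is linear and $\theta<1$. Conditioning on the first field gives $\mathbb E\Sigma_j(b)^\theta=\mathbb Eg(bW)$, where $bW=\sum_xb_xW_x\delta_x$ and $\delta_x$ is the unit mass at $x$.

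We apply Lemma 4 to this sum. By Markov's inequality we may take
$$u_0^{1/\theta}=6^\beta\,\big\|g(bW)^{1/\theta}\big\|_\epsilon.$$
Apply the induction hypothesis to $q*(bW)$ with $W$ fixed, and then take the $\epsilon$-norm in $W$. The $\epsilon$-norm of a sum of $j$ terms is at most $j^\beta$ times the largest of their $\epsilon$-norms. Fubini's theorem therefore gives
$$u_0^{1/\theta}\lesssim\sum_{i=0}^{j-1}e^{-(j-1-i)E}\,\|\Sigma_{i+1}(b)\|_\epsilon.$$

By translation invariance and the case $j-1$,
$$g(s\delta_x)^{1/\theta}=s\,\|\Sigma_{j-1}\|_\theta\lesssim s\,e^{-(j-1)E}.$$
Combining this with (11), we obtain
$$\Big(\mathbb E\max_xg(b_xW_x\delta_x)\Big)^{1/\theta}\lesssim e^{-(j-1)E}\|\Sigma_1(b)\|_\epsilon+e^{-jE}\Sigma_0(b).$$
Lemma 4 now gives (12). ∎

### B. Proof of Lemma 5

**An ideal recursion.** For $x\in\mathbb Z$, define $Z_1(x)=e^Ew(G_{1,x})$ and
$$Z_j(x)=e^Ew(G_{j,x})\sum_dq_d\,Z_{j-1}(x-d)\,\mathbf 1\{Z_{j-1}(x-d)>T\}.\tag{13}$$
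Without the indicators, $Z_j(x)$ would have the law of $e^{jE}w(G)\Sigma_{j-1}$, where $G$ is an independent standard normal. Since $\mathbb Ew(G)^\theta=e^{-\theta(1-\theta)R}$, Lemmas 10 and 11 and condition (5) give
$$\mathbb EZ_j(x)^\theta\le\mathbb E\big(e^{jE}w(G)\Sigma_{j-1}\big)^\theta\lesssim e^{\theta E-\theta(1-\theta)R}\le T^{\theta-1},\qquad j\le n.\tag{14}$$

**False alarms.** Work under $\mathcal H_0$, and extend the noise to all of $\mathbb Z$. Let
$$f(y)=\sum_{z_1<\dots<z_j=x}\ \prod_{i=2}^jq_{z_i-z_{i-1}}\prod_{i=1}^jw(y_{z_i}).$$
By (6), $\hat Z_j(x)\lesssim e^{jE}f(Y^+-1)$. The function $f^\theta$ is nondecreasing and log-convex, hence convex. Lemma 3 therefore gives $\mathbb E_0\hat Z_j(x)^\theta\lesssim e^{j\theta E}\,\mathbb E_0f(Y)^\theta$.

Compare the Gaussian vectors $\sum_iY_{z_i}$ and $\sum_iG_{i,z_i}$, both indexed by the paths $z$. They have equal variances, and the first has larger covariances. For coefficients $a_z\ge0$, the function $-(\sum_za_ze^{\beta v_z})^\theta$ has nonnegative mixed derivatives in $v$. By Lemma 2, passing to independent fields can only increase the moment. Thus (14) yields
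$$\mathbb E_0\hat Z_j(x)^\theta\lesssim T^{\theta-1}.$$

By Markov's inequality, the expected number of pairs $(j,x)$ with $\hat Z_j(x)>T$ is $\lesssim nF/T=N^{1-\theta^2r+o(1)}$. By (5), this is $o(B/\log^2N)$. The probability that some $\hat Z_j(x)$ exceeds $U$ is $\lesssim nFU^{-\theta}=O(1/N)$. This proves part 1.

**A coupling under the signal.** Relabel the pulses so that $x_1$ is the first one after position $nN$ of the frame. Then $x_1\le(n+1)N$. Condition on the pulse times up to $x_1$ and on all samples before the frame. The later periods are still i.i.d. with pmf $p$.

Take fields $G$ independent of the pulse times, and put
$$G'_{i,x}=G_{i,x}+\beta\,\mathbf 1\{x=x_i\}.$$
Construct the samples of the frame as follows.

- If $x$ is not a pulse time, form $Y_x$ from $G_{1,x},\dots,G_{K,x}$ as in Lemma 3.
- For $i\ge1$, put $Y_{x_i}=G'_{i,x_i}$.
- At the pulses before $x_1$, use fresh $\mathcal N(\beta,1)$ variables.

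These samples have the correct law. Let $\mathcal G$ be the event that $G_{i,x}\le c_K$ for every $i\le K$ and every pulse time $x\ne x_i$ in the frame. It involves at most $K^2$ variables, and none of them was used to form $Y$. Given the pulse times, $\mathcal G$ is therefore independent of $Y$ and has probability at least $1/2$. On $\mathcal G$,
$$G'_{i,x}\le Y_x^++c_K\qquad\text{for all }i\le K,\ 1\le x\le F.\tag{15}$$

**Segments.** We divide the pulses $x_1,x_2,\dots$ into segments. For a segment starting at pulse $i$, run (13) on the fields $G'_i,G'_{i+1},\dots$. The *length* of the segment is the first $j<n$ with $Z_j(x_{i+j-1})\le T$, or $n$ if there is no such $j$. The segment *succeeds* if its length is $n$ and $Z_n(x_{i+n-1})>U$. Otherwise it *fails*. A segment of length $j$ is followed by one starting at pulse $i+j$.

Consider the segments that start at a position at most $F-nN$. They lie in the frame and together contain $k\le K$ pulses, where
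$$x_{k+1}-x_1\ge F-(2n+1)N.\tag{16}$$
The recursions are monotone. On $\mathcal G$, (15) and induction on $j$ show that each of these segments satisfies $Z_j(x)\le\hat Z_j(x)$, for $j$ up to its length and $(j-1)N<x\le F$. A success therefore forces an alarm. Hence
$$\mathbb P_1(\text{no alarm})\le2\,\mathbb P(\text{all these segments fail}).\tag{17}$$

**The cost of a failure.** Define
$$m_j=\mathbb E\big[e^{\xi(x_{j+1}-x_1)};\ \text{the first segment has length }j\text{ and fails}\big].$$
Put $T_j=T$ for $j<n$, and $T_n=U$. Each of the $j$ periods contributes a factor $p_de^{\xi d}=e^Eq_d$, and the last period sums out to $e^E$. Translate the path so that its $j$-th pulse is at $0$. Then remove the $j$ mean shifts by a change of measure. With $Z$ computed from the unshifted fields, we obtain
$$m_j=\mathbb E\Bigg[\mathbf 1\{Z_j(0)\le T_j\}\sum_{z_1<\dots<z_j=0}\ \prod_{i=2}^jq_{z_i-z_{i-1}}\prod_{i=1}^je^Ew(G_{i,z_i})\prod_{i<j}\mathbf 1\{Z_i(z_i)>T\}\Bigg].$$
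By (13), the sum is exactly $Z_j(0)$. Therefore $m_n\le U$. For $j<n$, (14) gives
$$m_j=\mathbb E[Z_j(0);\,Z_j(0)\le T]\le T^{1-\theta}\,\mathbb EZ_j(0)^\theta\lesssim1.$$

Prescribe the segment lengths $j_1,\dots,j_s$. Different segments then use different fields, so their outcomes are independent given the pulse times. By translation invariance, the conditional probability of each outcome depends only on the periods within that segment. The expectation therefore factorizes over segments.

There are fewer than $2^K$ sequences of lengths with sum at most $K$. Each contains at most $K/n$ entries equal to $n$. By (16),
$$\mathbb P(\text{all these segments fail})\le e^{-\xi(F-(2n+1)N)}\sum_{j_1+\dots+j_s\le K}\ \prod_{l=1}^sm_{j_l}\lesssim e^{-\xi(F-(2n+1)N)}\,U^{K/n}.$$
Finally, $\xi N\le\rho\Lambda(\xi)\le\rho r\log N$ and $U^{K/n}=N^{2\rho n/\theta}$. Together with (17), this proves part 2. ∎

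### C. Completion of the proof

**Upper bound.** In Theorem 6, choose $a$ with $e^{a^2/2}=N/(B\log^2N)$. Then $\kappa\to0$, and (3) gives
$$\Lambda(\zeta(B,\tau))\le\tfrac12(\beta-a)_+^2+O(\log\beta)=\Lambda(\xi_B)+O(\log\log N).$$
Since $\Lambda'\ge N/\rho$ and $\zeta(B,\tau)\le\zeta$, the upper bound in (8) follows.

If $r<1-\gamma$, choose instead $a^2/2=h\log N$ with $r<h<1-\gamma$. Every term on the right of (7) is then at most a negative power of $N$. This proves the last assertion of the theorem.

**Lower bound.** If $r\le1-\gamma$, then $\xi_B=o(N^{-1}\log N)$ and there is nothing to prove. Otherwise, fix $n\ge3$ and $\theta\in(0,1)$ with $1-\gamma<\theta^2r<1$. Let $\xi$ be the largest number allowed by (5).

Run the frame test, and count the frames with an alarm that have ended since the last report. The counter needs at most $B/2+2$ bits. For large $N$, this is a $(B,\tau)$-detector.

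Among the $L=\lfloor t/F\rfloor$ complete frames, decide $\mathcal H_1$ if more than $L/n$ had an alarm. Under $\mathcal H_0$ the frames are i.i.d. For large $N$, part 1 of Lemma 5 and the law of large numbers show that the false alarm probability tends to zero as $t\to\infty$.

A miss requires at least $(1-1/n)L$ frames without an alarm. By part 2 of Lemma 5 and a union bound over at most $2^L$ sets of frames,
$$\zeta(B,\tau)\ge\Big(1-\frac1n\Big)\Big(\xi-\frac{C_1\log N}{nN}\Big)-\frac{\log2}F.$$
Recall that $\xi\le\rho rN^{-1}\log N$ and that $\Lambda^{-1}$ is $(\rho/N)$-Lipschitz. Let $N\to\infty$, then $n\to\infty$, and then $\theta\downarrow\sqrt{(1-\gamma)/r}$. This gives the lower bound in (8). ∎

## VIII. Conclusion

For pulse trains in regime (2), we determined the trade-off between memory and the Neyman-Pearson error exponent to first order. A pruned recursion attains it for every aperiodic distribution of the period. The limit imposed by memory has the form of the entropy bound of [1], with $\log(N/B)$ as the entropy. For a period uniform on $\{N-1,N\}$, the size of the recursion in [1] is optimal up to a factor $N^{o(1)}$.

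The matching bounds do not cover longer pulses, a nonzero off level, periods much shorter than $N$, or a fixed SNR. The exact trade-off in those cases is left open.

## Appendix

**Proof of Lemma 3.** The variable $\Phi(\max_iG_i)^K$ is uniform, so $Y$ is standard normal. For $u\ge0$,
$$\bar\Phi(u+c_K)\le e^{-c_K^2/2}\bar\Phi(u)=K^{-2}\bar\Phi(u).$$
The case $u=0$ gives $K^2\bar\Phi(c_K)\le1/2$. Also $\Phi(u+c_K)^K\ge1-K\bar\Phi(u+c_K)\ge\Phi(u)$. Taking $u=Y^+$ gives $\Phi(Y^++c_K)^K\ge\Phi(\max_iG_i)^K$, which proves part 1.

For part 2, note that $\mathbb E[Y\mid Y^+]\ge Y^+-\sqrt{2/\pi}$ coordinatewise, and apply Jensen's inequality conditionally on $Y^+$. ∎

**Proof of Lemma 4.** Let $S_l$ be the partial sums. Suppose that $g(S)>3u$ and $\max_ig(V_i)\le u$, and let $l$ be the first index with $g(S_l)>u$. Subadditivity gives $g(S-S_l)>u$. Given $l$, this has probability at most $\mathbb P(g(S)>u)$, by independence and monotonicity. Hence
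$$\mathbb P(g(S)>3u)\le\mathbb P(g(S)>u)^2+\mathbb P\big(\max_ig(V_i)>u\big).$$
Integrating over $u\ge0$ gives $\frac13\mathbb Eg(S)\le u_0+\frac16\mathbb Eg(S)+\mathbb E\max_ig(V_i)$. ∎

**Proof of Lemma 9.** Let $V_x=e^{\beta(Y_x-a)}\mathbf 1\{Y_x\le a\}\in[0,1]$. Its mean is $v=\Phi(a-\beta)/w(a)$. By (3),
$$v=\int_0^\infty e^{-\beta u}\varphi(a-u)\,du\ge\varphi(a)\int_0^\infty e^{-\beta u-u^2/2}\,du\ge\frac{\varphi(a)}{1+\beta}.$$
Put $\pi_x=\mathbb E[V_x\mid M]$, $\chi_x=(1-\pi_x/v)_+$ and $s_x=\mathbb E\chi_x^2$.

Apply the data processing inequality to a coin tossed with bias $V_x$. It shows that the mutual information $I(Y_x;M)$ is at least the expected binary relative entropy of $\pi_x$ with respect to $v$. That relative entropy is at least $(v-\pi_x)_+^2/(2v)$. Thus $I(Y_x;M)\ge vs_x/2$.

By independence, $\sum_xI(Y_x;M)\le B\log2$. The average $s$ of the $s_x$ therefore satisfies
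$$4(1+\beta)^2s\le8\sqrt{2\pi}\,(\log2)\,(1+\beta)^3Be^{a^2/2}/b\le\kappa.$$

On $\{\chi_x\le1/2\}$, we have
$$\mathbb E[w(Y_x)\mid M]\ge w(a)\pi_x\ge\Phi(a-\beta)(1-\chi_x)\ge\Phi(a-\beta)e^{-2\chi_x}.$$
The complementary event has probability at most $4s_x$. There we use $-\log\mathbb E[w(Y_x)\mid M]\le R-\beta\,\mathbb E[Y_x\mid M]$. By the Cauchy-Schwarz inequality,
$$-\mathbb E\log\mathbb E[w(Y_x)\mid M]\le-\log\Phi(a-\beta)+2(1+\beta)\sqrt{s_x}+4Rs_x.$$
Average over $x$ and use the concavity of the square root. ∎

**Proof of Lemma 10.** For a single field $y$, let
$$S_k(y)=\sum_{0=z_0<z_1<\dots<z_k}\ \prod_{i=1}^kq_{z_i-z_{i-1}}w(y_{z_i}).$$
Grouping the paths by their last point gives $e^{kE}S_k(Y)\le\sum_{t\le kN}e^{\xi t}L_t$. Since $\xi\le\zeta$, (1) implies $\limsup_kk^{-1}\log S_k(Y)\le-E$ almost surely under $\mathbb P_0$. The positive parts are uniformly integrable, because $\mathbb E_0S_k(Y)=1$. Hence
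$$\limsup_kk^{-1}\,\mathbb E_0\log S_k(Y)\le-E.\tag{18}$$

Take $\rho j$ independent fields. Let $\tilde S_k$ be the same sum, with the $i$-th point of the path reading field $i$ modulo $\rho j$. Apply part 1 of Lemma 3 at every site, and part 2 to the convex function $\log S_k$. This gives
$$\mathbb E\log\tilde S_k\le\mathbb E_0\log S_k(Y)+k\beta(c_{\rho j}+1).\tag{19}$$

Now sample a path of $lj$ steps in $l$ stages. At each stage, choose the next $j$ steps with probability proportional to the product of their factors $q$ and $w$. Let $\Sigma^{(1)},\dots,\Sigma^{(l)}$ be the normalizing sums. Then $\tilde S_{lj}$ is the mean of $\prod_s\Sigma^{(s)}$ over the sampled path. By Jensen's inequality,
$$\mathbb E\log\tilde S_{lj}\ge\sum_{s=1}^l\mathbb E\log\Sigma^{(s)}.$$

A stage starting at $z$ reads its fields only on $(z,z+jN]$. These fields are next used $\rho$ stages later, when the path has advanced by at least $\rho jd_{\min}\ge jN$. Every stage therefore reads fresh variables, and each $\Sigma^{(s)}$ has the law of $\Sigma_j$. Thus $\mathbb E\log\tilde S_{lj}\ge l\,\mathbb E\log\Sigma_j$. Combine this with (18) and (19), and let $l\to\infty$. ∎

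**Proof of Corollary 8.** Aperiodicity gives $|A|\ge2$, so $s=\sqrt{H/R}$ lies in $(0,1)$ for large $N$. There are at least $\lfloor t/N\rfloor$ pulses up to time $t$. By subadditivity of $u\mapsto u^s$,
$$\mathbb E_0L_t^s\le\sum_{k\ge\lfloor t/N\rfloor}e^{-k(1-s)(sR-H)}.$$
Markov's inequality and (1) give
$$N\zeta\ge\frac{1-s}s(sR-H)=(\sqrt R-\sqrt H)^2.$$
To first order, this is the bound of [1] for this family.

For the reverse inequality, apply Lemma 10 with $j=1$ and $\xi=\zeta$, and keep only the term with the largest noise:
$$O(\beta)\ge\mathbb E\log\sum_{d\in A}p_de^{\zeta d}w(G_{1,d})\ge(1-o(1))N\zeta-H-R+\beta\,\mathbb E\max_{d\in A}G_{1,d}.$$
The expected maximum is $\sqrt{2H}+o(\beta)$. Therefore $N\zeta=(\sqrt R-\sqrt H)^2+o(\log N)$.

Finally, $\Lambda(\xi)=(1-o(1))N\xi$ uniformly in $\xi\ge0$. Hence $N\xi_B/\log N\to(\sqrt r-\sqrt{1-\gamma})_+^2$, and Theorem 7 gives the second limit. ∎
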